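# How long must a ranking loss be to predict accurate probabilities?

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to estimate class probabilities is to minimize a ranking loss and then apply isotonic regression. We determine how accurate this can be when the loss examines $k$ examples at a time. For $n$ examples from a monotone single-index model of fixed dimension, the best worst-case squared error is $n^{-1/4}k^{-1/2}+n^{-2/3}$, up to logarithmic factors. The lower bound covers every ranking loss whose penalties lie within polynomial factors of one another. The upper bound is attained by ranking with the residual of isotonic regression itself. Thus exact AUC maximization has error of order $n^{-1/4}$, and lists of about $n^{5/6}$ examples are necessary and sufficient for the minimax rate.

## 1. Introduction

Estimating the probability of a binary label can be split into two tasks: ordering the examples, and attaching numbers to that order. Menon et al. (2012) turned this observation into a method, Rank + IR, which fits a linear scorer for the area under the ROC curve (AUC) and passes its scores to isotonic regression. They justify it in the limit, where an optimal ranking and a calibrated fit together give the true probabilities. They leave its generalization error open.

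On a finite sample, a ranker must decide which mistakes to tolerate, and isotonic regression cannot undo them. AUC makes this decision by looking at two examples at a time. We ask how many examples a ranking loss must look at for its mistakes to be harmless.

We show that with the best loss on lists of length $k$, the worst-case squared error of Rank + IR is, up to logarithms,

$$n^{-1/4}k^{-1/2}+n^{-2/3}.$$

The second term is unavoidable for any estimator. The first is the price of ranking with short lists, and it dominates until $k\approx n^{5/6}$. It is paid even though the model is correctly specified, all $\binom nk$ lists are used, and the loss is minimized exactly. Upper bounds were known at the endpoints $k=2$ and $k=n$. To our knowledge, the lower bound and the intermediate rates are new.

Section 2 defines the methods we study. Section 3 explains why short lists fail and proves the lower bound. Section 4 proposes a loss that attains the bound and compares our results with earlier work.

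Throughout, we observe $n$ iid examples $(x,y)\in\mathbb R^d\times\{0,1\}$, and $\eta(x)=\Pr[y=1\mid x]$. The class $\mathcal P_d$ contains all distributions for which $\eta(x)$ is a nondecreasing function of $w_*^Tx$ for some $w_*$. We write $\|f\|^2=\mathbb E f(x)^2$. The notation $a\lesssim b$ means $a\le Cb$ for a constant $C$, and $a\asymp b$ means that this holds in both directions. For $p\in[0,1]^n$, $y\sim p$ denotes independent labels with means $p_i$.

## 2. Background and motivation

A ranking loss sees the labels of a list, highest score first, and prefers positives to come early.

**Definition 1.** A *ranking loss of length $k$* is a function $h:\{0,1\}^k\to\mathbb R$ whose *swap costs* $h(a01b)-h(a10b)$ are positive for all strings $a,b$ of total length $k-2$. Its *spread* is the ratio of the largest swap cost to the smallest.

Let $F(y)$ be the average of $h$ over all length-$k$ subsequences of $y\in\{0,1\}^n$. Let $y(w)$ list the training labels by decreasing $w^Tx$, with ties broken by index. *Rank + IR with loss $h$* chooses $\hat w$ minimizing $F(y(w))$. It outputs $\hat\eta(x)=\hat f(\hat w^Tx)$, where $\hat f:\mathbb R\to[0,1]$ is any nondecreasing least squares fit to the training labels.

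**Pairwise losses.** For $k=2$, every ranking loss leads to maximizing the empirical AUC.

**Listwise losses.** Negated average precision, DCG and NDCG are ranking losses with spread polynomial in $k$.

The quality of a scorer, for our purposes, is the error left after the best possible monotone post-processing.

**Definition 2.** The *ordering error* of a scorer $s$ is $\rho(s)=\inf_f\|f\circ s-\eta\|^2$, over nondecreasing $f:\mathbb R\to[0,1]$. We write $\rho(w)$ when $s(x)=w^Tx$.

Clearly $\|\hat\eta-\eta\|^2\ge\rho(\hat w)$. To bound $\rho$ from below, suppose that $\eta$ is constant on each of two sets of mass at least $m$, with values differing by $\tau$. If the set with lower $\eta$ is scored at least as high as the other, the two sets contribute at least $m\tau^2/2$ to the error of every monotone $f$.

## 3. Analysis of ranking with short lists

### 3.1. A failure mode of AUC

Misordering two groups of mass $m$ costs about $m$ in squared error, but only $m^2$ in AUC. Sampling noise of size $n^{-1/2}$, arising where the order hardly matters, can therefore hide a squared error of $n^{-1/4}$.

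**Proposition 1.** *For all large $n$, there is a logistic model on four points of $[0,1]^2$ for which, with probability bounded away from zero, every empirical AUC maximizer has $\rho(\hat w)\gtrsim n^{-1/4}$.*

*Proof.* Let points $1,2,3,4$ be $(0,0),(0,1/n),(1,0),(1,1)$, with masses $\frac12-m,\frac12-m,m,m$, where $m=n^{-1/4}$. Let $\eta(x)=1/(1+e^{-2x_1-x_2})$. Any $w$ with $0<w_2<nw_1$ gives the order $4,3,2,1$. Any other $w$ scores 3 at least as high as 4, or 2 at least as high as 3, so that $\rho(w)\gtrsim m$.

Let $P_j,N_j$ count the positives and negatives at point $j$. The vector $(2,-1)$ gives the order $3,4,1,2$, and so changes the number of concordant pairs by

$$(P_1N_2-P_2N_1)-(P_4N_3-P_3N_4).$$

After division by $n^{3/2}$, the first bracket tends to a nondegenerate normal variable and the second to a constant. Hence the change is positive with probability bounded away from zero. □

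### 3.2. A lower bound for all short losses

A longer list can locate a large jump of $\eta$ and pay special attention to it. The next result limits how much this helps.

**Theorem 1.** *Fix $A>0$. Let $n$ be sufficiently large, let $2\le k\le n^{5/6}$, and let $h$ be any ranking loss of length $k$ and spread at most $n^A$. There is a distribution in $\mathcal P_2$ for which, with probability at least $1/3$, every minimizer $\hat w$ satisfies*

$$\rho(\hat w)\gtrsim n^{-1/4}k^{-1/2}(\log n)^{-3/2}.$$

The idea is to use a staircase of

$$J=\lceil k^{1/3}\log n\rceil$$

steps, which is too fine for a list of length $k$ to locate its jumps. We hide a small misordered pair of groups at many of the jumps. In the rest of this section, constants may depend on $A$, and $n$ is large. In particular, $J\le n^{0.28}$.

### 3.3. What a short list can detect

Scale the swap costs to lie in $[1,R]$, where $R=n^A$. Let $\gamma_i(y)$ be the value of $F$ with $01$ in positions $i,i+1$, minus its value with $10$ there. This depends only on the other $n-2$ labels. Subsequences containing exactly one of the two positions cancel in pairs, so

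$$\gamma_i(y)=\frac{k(k-1)}{n(n-1)}\,\mathbb E[g\mid y].$$

Here $g\in[1,R]$ is the swap cost in the list formed by $i,i+1$ and a uniformly random set $S$ of $k-2$ other positions. Put $\Gamma_i(p)=\mathbb E_{y\sim p}\gamma_i(y)$.

We first show that altering one step of a staircase changes $\Gamma_i$ by at most a constant factor.

**Lemma 1.** *If $p,p'\in[\frac14,\frac34]^n$ differ in at most $n/J$ coordinates, and by at most $1/J$ in each, then $\Gamma_i(p)\asymp\Gamma_i(p')$ for all $i$.*

*Proof.* Except with probability $1/R$, the set $S$ contains $O(k/J+\log n)$ of these coordinates. Given such an $S$, the log-likelihood ratio of $y_S$ under $p'$ against $p$ is a sum of that many independent terms. Each is $O(1/J)$, with mean $O(1/J^2)$ under $p'$. Since $(k/J+\log n)\log n\lesssim J^2$, Hoeffding's inequality bounds the sum by a constant, except with probability $1/R$. Thus $\mathbb E_{p'}g\le C\,\mathbb E_pg+2\lesssim\mathbb E_pg$. The reverse bound is symmetric. □

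We also need $\gamma_i$ to be rarely much smaller than its mean. For this we use reverse hypercontractivity (Mossel et al., 2013, Corollary 1.11). On a finite product probability space, let $T_\epsilon$ be the averaging operator that independently keeps each coordinate with probability $\epsilon$ and resamples it otherwise. For $G>0$, $q>0$ and $\beta=\epsilon(1+q)<1$,

$$\big(\mathbb E(T_\epsilon G)^{-q}\big)^{-1/q}\ge\big(\mathbb E G^{1-\beta}\big)^{1/(1-\beta)}.\tag{1}$$

**Lemma 2.** *If $p\in[\frac14,\frac34]^n$ and $\sqrt n\le i\le n-\sqrt n$, then $\Pr_{y\sim p}[\gamma_i(y)<\Gamma_i(p)/16]\le n^{-4}$.*

*Proof.* Let $\ell=\lceil n^{1/12}\rceil$. Partition the positions other than $i,i+1$ into intervals $B$ with lengths in $[\ell,2\ell]$, and let $\nu=(|S\cap B|)_B$. Some count reaches $\kappa$ with probability at most $n(2\ell k/n)^\kappa$. This is at most $1/(8R)$ for a suitable constant $\kappa$.

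Fix $\nu$ with all counts below $\kappa$, and let $f_\nu(y)=\mathbb E[g\mid\nu,y]$. Given $\nu$, the cost $g$ is a fixed function of subsequences drawn independently from the intervals. Let $P_B(\cdot\mid y_B)$ be the law of the subsequence from $B$. Each of its probabilities has mean at least $4^{-\kappa}$, and changes by at most $\kappa/\ell$ when one label changes. By McDiarmid's inequality, all of them are within $\ell^{-1/4}$ of their means on an event $\mathcal T$ of probability $1-n^{-\omega(1)}$.

Condition on $\mathcal T$, which leaves the strings $y_B$ independent. Let $\bar P_B$ be the conditional mean of $P_B$. Then $P_B\ge(1-\epsilon)\bar P_B$ for some $\epsilon\asymp\ell^{-1/4}$. Hence

$$P'_B=\epsilon^{-1}\big(P_B-(1-\epsilon)\bar P_B\big)$$

is a probability distribution, also with mean $\bar P_B$. Let $G(y)\in[1,R]$ be the mean of $g$ under the product of the $P'_B$. By multilinearity, $f_\nu=T_\epsilon G$.

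Apply (1) with $q=\log^2n$. Its right side is at least $R^{-2\beta}\mathbb EG\ge\mathbb EG/2$, so $\Pr[f_\nu<\mathbb EG/4]\le2^{-q}$. Since $\mathbb EG=\mathbb E[f_\nu\mid\mathcal T]\ge\mathbb Ef_\nu/2$, removing the conditioning gives

$$\Pr[f_\nu<\mathbb Ef_\nu/8]=n^{-\omega(1)},$$

uniformly in $\nu$. By Markov's inequality, except with probability $n^{-4}$ over $y$, the vectors $\nu$ that fail in this way have total probability at most $1/(8R)$. Together with the vectors excluded earlier, they contribute at most $1/4$ to $\mathbb Eg$. Therefore $\mathbb E[g\mid y]\ge(\mathbb Eg-\frac14)/8\ge\mathbb Eg/16$. □

### 3.4. A hard distribution

We choose the distribution at random. Let $\alpha,\epsilon_0$ be small constants, fixed below, and set

$$\tau=\frac1{16J},\qquad m=\epsilon_0n^{-1/4}J^{-1/2},\qquad b_j=\frac14+4(j-1)\tau.$$

There are $J$ cells of mass $1/(2J)$. Independently, each is notched with probability $\alpha$ and flat otherwise.

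**Flat cell $j$.** Here $x$ is uniform on the segment $\{4j\}\times[-\frac12,\frac12]$, and $\eta=b_j$.

**Notched cell $j$.** The same segment, now called the *notch*, carries uniform mass $2m$. We set $\eta=b_j+\tau$ on its lower half and $\eta=b_j+2\tau$ on its upper half. The remaining mass lies on the atoms $(4j-1,0)$ and $(4j+1,0)$, where $\eta$ is $b_j$ and $b_j+3\tau$. The second atom receives a fraction $u_j$ of this mass, with $u_j$ uniform on $[\frac25,\frac35]$.

**Anchors.** The atoms $(4J+4,1)$ and $(4J+5,0)$ each have mass $1/4$, with $\eta=5/8$ and $\eta=3/4$.

All $w$ with $0<w_2<w_1$ induce the same order, and $\eta$ is monotone in it. We call these $w$ *correct*. If $w_2\ge w_1$, the anchors are misordered or tied. If $w_2\le0$, so are the halves of every notch. With probability $1-o(1)$ there are at least $\alpha J/2$ notches, and then every incorrect $w$ has

$$\rho(w)\gtrsim Jm\tau^2\asymp n^{-1/4}J^{-3/2}.\tag{2}$$

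Let $y$ be the label string in the correct order. The vector $(2,-1)$ gives the string $\pi y$, where the involution $\pi$ reverses each flat cell and each notch. Two positions exchanged by $\pi$ form a *mirror pair*. Put

$$D(y)=F(\pi y)-F(y).$$

If $D(y)<0$, no minimizer is correct.

*Proof of Theorem 1.* By (2) and averaging, it suffices to show that $\Pr[D<0]\ge0.4$ jointly over the distribution and the sample. The implied constants below do not depend on $\alpha$, $\epsilon_0$ or the constant $\epsilon_1$ of Step 2.

Let $N=n/(2J)$. The numbers $N_j$ of examples in the cells are independent of our random choices, and lie in $[N/2,2N]$ with probability $1-o(1)$. Condition on such values and on the anchor counts. Let $I_j$ be the middle third of the positions occupied by cell $j$.

Give each cell an independent uniform time $\theta_j\in(0,1)$. The *shape* of a cell consists of its type, its time and, if it is notched, the counts in its four parts. The shapes are independent. They determine a vector $p^0$ such that $y\sim p^0$. Let $p^\theta$ be $p^0$ with the notches having $\theta_j\le\theta$ reversed. Thus $p^1=\pi p^0$.

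**Step 1: reversing the notches is cheap.** Define

$$Y_j(\theta)=\sum_{i\in I_j}\Gamma_i(p^\theta),\qquad Y_j=\int_0^1Y_j(\theta)\,d\theta,\qquad Y=\sum_jY_j.$$

Let $a_j$ be the value that $Y_j/Y$ would take if cell $j$ were made flat. It does not depend on the shape of cell $j$. Lemma 1 gives $a_j\asymp Y_j/Y$, so $\sum_ja_j\lesssim1$. It follows that $\mathbb E\sum_{j\text{ notched}}Y_j/Y\lesssim\alpha$. Fix $\alpha$ so that, with probability at least $0.99$,

$$\sum_{j\text{ flat}}Y_j\ge Y/2.\tag{3}$$

Let $X=\mathbb E_{p^1}F-\mathbb E_{p^0}F=\sum_jX_j$, where $X_j$ is the change at time $\theta_j$. Call a notch *regular* if it occupies at most $8nm$ positions, all in $I_j$. Since $\sqrt n\le nm=o(N)$, all notches are regular with probability $1-o(1)$.

We reverse the means in a regular notch by adjacent transpositions, using each index $i$ at most $8nm$ times. Each transposition raises $\mathbb EF$ by $\tau\Gamma_i$, evaluated at the current mean vector. By Lemma 1,

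$$0\le X_j\lesssim\tau nm\sum_{i\in\text{notch }j}\Gamma_i(\tilde p^{\theta_j}),$$

where $\tilde p^\theta$ is $p^\theta$ with cell $j$ made flat.

A binomial count with a uniform success probability is uniformly distributed, and $u_j$ has density at most 5. So any given position belongs to a regular notch with probability $O(nm/N)$, independently of $\theta_j$. Flattening cell $j$ changes $Y$ by at most a constant factor, and hence

$$\mathbb E\big[\mathbf 1[\text{notch }j\text{ is regular}]\,X_j/Y\ \big|\ \text{other shapes}\big]\lesssim\frac{\tau(nm)^2}{N}\,a_j\lesssim nm^2a_j.$$

Summing over $j$ and using Markov's inequality, with probability at least $0.98$ we have

$$X\lesssim nm^2Y=\epsilon_0^2\sqrt n\,Y/J.\tag{4}$$

From now on, fix shapes satisfying (3) and (4).

**Step 2: the flat cells create noise.** By (3), there is a $\theta_*$ with $Y_*:=\sum_{j\text{ flat}}Y_j(\theta_*)\ge Y/2$. Let $\xi=\epsilon_1\sqrt n\,Y_*/J$. We claim that, for a small enough constant $\epsilon_1$,

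$$\Pr_{y\sim p^{\theta_*}}[\,|D(y)|\le\xi\,]\le0.01.\tag{5}$$

Consider the mirror pairs $e$ in flat cells whose two labels differ. Set $\sigma_e=1$ if the positive comes first, and $\sigma_e=-1$ otherwise. Given the set of these pairs and all other labels, the signs are independent and uniform. Let $\partial_e$ denote the change in a function when $\sigma_e$ goes from $-1$ to $1$. Then $\partial_eD\ge-\partial_eF(y)\ge0$. If $\bar D$ is $D$ clipped to $[-2\xi,2\xi]$, the standard total influence bound (O'Donnell, 2014) reads

$$\mathbb E\sum_e\partial_e\bar D=2\,\mathbb E\Big[\bar D\sum_e\sigma_e\Big]\le4\xi\sqrt n.\tag{6}$$

Now let $e=(i_1,i_2)$ lie in the outer quarters of flat cell $j$, and let $z$ be the string between its positions. We turn $0z1$ into $1z0$ by moving the $0$ to the right end and then the $1$ to the left end. No step increases $F$. For each $i\in I_j$, the label originally at $i+1$ takes part in a swap from $01$ to $10$ at positions $i,i+1$.

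At that moment, the other $n-2$ labels are those of $y$, with positions $i_1$ and $i+1$ deleted and the label at $i_2$ set to $0$ or $1$. Since the cell is flat, each of these two strings has the law of the labels outside $i,i+1$, conditioned on the value of $y_{i_2}$. The bound of Lemma 2 therefore fails for it with probability at most $4n^{-4}$. By a union bound, with probability $1-o(1)$ all these pairs satisfy

$$\partial_eD\ge Y_j(\theta_*)/16.$$

With probability $1-o(1)$, each flat cell also has $\gtrsim N$ such pairs. Since $Y_j(\theta_*)\le\xi$, the event $|D|\le\xi$ then implies $\sum_e\partial_e\bar D\gtrsim NY_*$. By (6), its probability is $O(\epsilon_1)+o(1)$, which proves (5).

**Step 3: the noise decides the comparison.** Reversing a notch exchanges the two means in each of its mirror pairs. This only moves probability from $10$ to $01$. We can therefore couple $y^0\sim p^0$, $y^*\sim p^{\theta_*}$ and $y^1\sim p^1$ so that each arises from the previous one by changing mirror pairs from $10$ to $01$. Then

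$$D(y^0)\ge D(y^*)\ge D(y^1).$$

Since $p^1=\pi p^0$, the variable $D(y^1)$ has the law of $-D(y^0)$. Thus (4) gives $\mathbb E[D(y^0)-D(y^1)]=2X\lesssim\epsilon_0^2\xi/\epsilon_1$. Fix $\epsilon_0$ so that this difference exceeds $\xi$ with probability at most $0.01$.

If $D(y^0)\ge0\ge D(y^1)$, then either the difference exceeds $\xi$ or $|D(y^*)|\le\xi$. By (5), this has probability at most $0.02$. Hence

$$2\Pr[D(y^0)<0]=\Pr[D(y^0)<0]+\Pr[D(y^1)>0]\ge0.98.$$

Removing the conditioning gives $\Pr[D<0]\ge0.97\cdot0.49-o(1)\ge0.4$. □

## 4. Extracting probabilities from long lists

### 4.1. Our proposal: rank by the isotonic residual

For a string $y\in\{0,1\}^k$, let

$$\operatorname{iso}(y)=\min_{f_1\ge\dots\ge f_k}\sum_i(y_i-f_i)^2,\qquad M_c(y)=\max_{0\le j\le k}\sum_{i\le j}(y_i-c).$$

We use the classical decomposition of square loss into thresholds (Schervish, 1989; see also Barlow et al., 1972). For $f\in[0,1]$,

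$$(y-f)^2=y^2-2\int_0^1(y-c)\,\mathbf 1[f>c]\,dc.\tag{7}$$

The longest prefix attaining $M_c$ shrinks as $c$ grows, so one monotone fit is optimal at all thresholds. Therefore

$$\operatorname{iso}(y)=\sum_iy_i-2\int_0^1M_c(y)\,dc.\tag{8}$$

Let $U\ge0$ be the largest sum of $c-y_i$ over a suffix of a string $a$, and $V\ge0$ the largest sum of $y_i-c$ over a prefix of a string $b$. Then

$$\begin{aligned}M_c(a10b)-M_c(a01b)&=\max(U,\,1-c,\,1-2c+V)-\max(U,\,1-2c+V)\\&=\min(1-c-U,\ c-V)_+.\end{aligned}\tag{9}$$

So the swap costs of $\operatorname{iso}$ lie in $[0,\frac12]$. To make them positive, we set

$$h_k(y)=\operatorname{iso}(y)+n^{-3}\,\#\{i<j:y_i<y_j\}.$$

This is a ranking loss with spread at most $n^3$.

**Theorem 2.** *Let $2\le k\le n$ and $\varepsilon=d\log^2n/n$. For every distribution in $\mathcal P_d$, Rank + IR with loss $h_k$ satisfies*

$$\mathbb E\|\hat\eta-\eta\|^2\lesssim\varepsilon^{1/4}k^{-1/2}+\varepsilon+n^{-2/3}\log n.$$

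All constants in Theorem 2 and its proof are absolute. We first bound the expected penalty for a bad order from below, and then bound the sampling noise.

### 4.2. Ranking regret and ordering error

Let $L(s)$ be the expectation of $\operatorname{iso}$ on $k$ iid examples sorted by $s$. Standard bounds compare $L(s)-L(\eta)$ with $k\rho(s)$ up to an additive error of order $k^{1/3}$. We need to detect differences far below that error.

**Proposition 2.** *For every distribution, every scorer $s$ and every $k\ge2$,*

$$L(s)-L(\eta)\gtrsim\psi(k\rho(s)),\qquad\text{where }\psi(z)=\frac{z^2}{z+k^{1/3}}.$$

*Proof.* Break ties by independent uniform variables attached to the examples, which is equivalent in law to breaking them by index. Let $T_s$ be the probability that a fresh example ranks above a given one. It is uniform on $[0,1]$. Put $q_s(t)=\mathbb E[\eta\mid T_s=t]$, and let $q_*=q_\eta$, the nonincreasing rearrangement of $\eta$.

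**Step 1: reduction to one threshold.** Fix $c\in(0,1)$ and put $v=c(1-c)$. A *point drawn from $q$* has a uniform position $t\in[0,1]$ and a label with mean $q(t)$. Let $\Psi(q)$ be the expectation of $M_c$ on $k$ such points, ordered by position. Define

$$\bar W_q(t)=k\int_0^t(q-c),\qquad r_c=\max\bar W_{q_*}-\max\bar W_{q_s},\qquad\Delta_c=\Psi(q_*)-\Psi(q_s).$$

We have $\bar W_{q_s}\le\bar W_{q_*}$, with equality at $0$ and $1$.

By (7) with $\eta$ in place of $y$, the best nonincreasing function of $T_s$ has squared error $\frac2k\int r_c\,dc$. Averaging it over the tie-breaker gives a monotone function of $s$ with no larger error. Together with (8), this gives

$$k\rho(s)\le2\int r_c\,dc,\qquad L(s)-L(\eta)=2\int\Delta_c\,dc.$$

By Cauchy–Schwarz, it now suffices to find numbers $H_c$ with

$$\Delta_c\gtrsim\frac{r_c^2}{r_c+H_c},\qquad\int_0^1H_c\,dc\lesssim k^{1/3}.\tag{10}$$

**Step 2: interpolation.** Let $q_0,q_1$ have equal integrals, and put $q_\theta=(1-\theta)q_0+\theta q_1$. Draw $k-1$ points from $q_\theta$, and let the walk $W(u)$ sum $y_i-c$ over positions at most $u$. Changing the label of one further point at $t$ from $0$ to $1$ raises $M_c$ by

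$$\max_{u\ge t}W(u)-\max_{u\le t}W(u)+1-c,\quad\text{clipped to }[0,1].\tag{11}$$

Call its expectation $\phi_\theta(t)$. As $t$ passes another point, (11) falls by the amount in (9). Hence

$$G_\theta(t):=-\phi_\theta'(t)=(k-1)\,\mathbb E\min(1-c-U_t,\ c-V_t)_+\ge0,\tag{12}$$

where $U_t=\max_{u\le t}W(u)-W(t)$ and $V_t=\max_{u\ge t}W(u)-W(t)$ are computed from $k-2$ points. Since $\frac d{d\theta}\Psi(q_\theta)=k\int(q_1-q_0)\phi_\theta$, integration by parts gives

$$\Psi(q_1)-\Psi(q_0)=\int_0^1\!\!\int_0^1(\bar W_{q_1}-\bar W_{q_0})\,G_\theta\,dt\,d\theta.\tag{13}$$

In particular $\Delta_c\ge0$, and we may assume $r_c>0$.

Let $\delta(t)=\max\bar W_{q_*}-\bar W_{q_*}(t)$. This function is convex, vanishes at some $t_*$, and is at least $r_c$ at both endpoints. Write $I(z)=\{t:\delta(t)\le z\}$.

For $0<r\le r_c$, take $q_1=q_*$, and let $q_0$ equal $c$ where $\delta<r$ and $q_*$ elsewhere. Every $q_\theta$ is then nonincreasing, and

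$$\bar W_{q_0}=\min(\bar W_{q_*},\ \max\bar W_{q_*}-r)\ge\bar W_{q_s}.$$

Applying (13) twice yields

$$\Delta_c\ge\Psi(q_*)-\Psi(q_0)\ge\frac r2\int_0^1\!\!\int_{I(r/2)}G_\theta\,dt\,d\theta.\tag{14}$$

**Step 3: the noise scale.** The function $\Lambda(z)=kv|I(z)|$ is concave, nonnegative and bounded. Let $H=H_c$ be the least $z\ge32$ with $\Lambda(z)\le z^2$. Then $\Lambda(2^jH)\le2^jH^2$ for $j\ge0$, and $\Lambda(H)=H^2$ if $H>32$.

Note that $k\int_{I(z)}|q_*-c|\le2z$. Put $\mu_c=\Pr[|\eta-c|\le k^{-1/3}]$. If $H>32$, then $H^2\le k|I(H)|\le k\mu_c+2Hk^{1/3}$. In all cases, therefore, $H\le32+\sqrt{k\mu_c}+2k^{1/3}$. Since $\int\mu_c\,dc\le2k^{-1/3}$, the second part of (10) follows.

For a walk of $k'\le k$ points from $q_\theta$, write

$$W(u)-W(t_*)=-\frac{k'}k\delta_\theta(u)+Z(u),\qquad\delta_\theta=\theta\delta+(1-\theta)(\delta-r)_+,$$

so that $Z$ is centered. A label with mean $q$ has $\mathbb E(y-c)^2\le v+|q-c|$. Symmetrization and Doob's inequality therefore give $\mathbb E\sup_{I(z)}Z^2\lesssim\Lambda(z)+2z$. Apply Chebyshev's inequality at $z=2^jH$ and sum over $j$. For a large constant $K\ge1$, this shows that with probability at least $7/8$,

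$$|Z(u)|\le KH+\delta(u)/8\quad\text{for all }u.\tag{15}$$

**Step 4: large regret.** Suppose $r_c\ge32KH$. Take $r=r_c$, $\theta\ge\frac12$ and $k'=k-1$. On (15), whenever $\delta(u)\ge r/2$,

$$W(u)-W(t_*)\le KH-\delta(u)/8\le-1.$$

So (11) equals $1$ at the left end of $I(r/2)$ and $0$ at its right end. Hence $\int_{I(r/2)}G_\theta\ge7/8$, and (14) gives $\Delta_c\gtrsim r_c$.

**Step 5: small regret.** Otherwise, take $r=\min(r_c,H)\asymp r_c$. There is an interval $I'\subseteq I(r/2)$ with

$$kv|I'|\ge rH/128,\qquad|q_*-c|\le64v/H\ \text{ on }I'.\tag{16}$$

If $H>32$, the longer side of $I(H)$ about $t_*$ has length at least $H^2/(2kv)$. Take the fraction $r/(2H)$ of that side nearest to $t_*$. Convexity gives $\delta\le r/2$ and $|\delta'|\le4kv/H$ there. If $H=32$, take the right side of $I(r/2)$ when $c\le\frac12$, and the left side otherwise. There $|q_*-c|\le2v$, so the length is at least $r/(4kv)$.

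Fix $\theta\le1/16$ and $t\in I'$, so that $|q_\theta(t)-c|\le4v/H$. We show that

$$\Pr\big[U_t\le(1-c)/2,\ V_t\le c/2\big]\gtrsim H^{-2}.\tag{17}$$

Let $K'=2K+2$. For $k\ge4$, the event (15) with $k'=k-2$ implies $U_t,V_t\le K'H$, because $\delta(t)\le H$ and $\delta-H\le\delta_\theta\le\delta$. For $k\le3$ this bound is trivial. By Markov's inequality, with probability at least $3/4$ the positions are such that the bound fails with conditional probability at most $1/2$. Fix such positions. The variables $U_t,V_t$ are now independent.

The walk to the right of $t$ has independent steps $\zeta\in\{1-c,-c\}$. Their upward probabilities are nonincreasing and at most $c+4v/H$. By stochastic domination, the walk restarted at any step rises by more than $K'H$ with probability at most $1/2$.

Let $\beta=32/H\le1$. At upward probability $c+4v/H$, we have $\mathbb E\zeta=4v/H$ and $\mathbb E\zeta^2\ge v/2$, so

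$$\mathbb Ee^{-\beta\zeta}\ge1-\beta\,\mathbb E\zeta+\beta^2\,\mathbb E\zeta^2/4\ge1.$$

Smaller upward probabilities only increase the left side. Start the walk from $0$ at any step, and stop when it exceeds $1/4$, falls below $-K'H$, or runs out of steps. If $p$ is the probability that it does not stop above $1/4$, optional stopping gives

$$1\le e^{-\beta/4}+p\,e^{\beta(K'H+1)}.$$

Thus $p\gtrsim1/H$, and with probability at least $p/2$ the walk never exceeds $1/4$.

For $c\ge\frac12$, this gives $\Pr[V_t\le c/2]\gtrsim1/H$. For $c<\frac12$, first require that there be no upward step among the first $\lceil1/(4c)\rceil$. This has probability at least $(1-3c/2)^{\lceil1/(4c)\rceil}\gtrsim1$, and we apply the same bound to the remaining steps. Reversing time and replacing $y,c$ by $1-y,1-c$ gives the bound for $U_t$. This proves (17).

By (12) and (17), $G_\theta(t)\gtrsim kv/H^2$. Then (14) and (16) give $\Delta_c\gtrsim r^2/H$, which completes (10). □

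### 4.3. Justification on a finite sample

We need a version of the standard oracle inequality for isotonic regression, and include its proof.

**Lemma 3.** *Fix a scorer $s$ and draw $j\ge2$ examples. Let $\mathcal M$ consist of either the nondecreasing functions of $s$ or the nonincreasing functions of $T_s$, with values in $[0,1]$. Put $B(f)=\sum_i(f-\eta)^2(x_i)+j\|f-\eta\|^2$. With probability at least $1-3e^{-z}$, every least squares fit $\hat f\in\mathcal M$ satisfies*

$$B(\hat f)\lesssim j\rho(s)+j^{1/3}\log j+z.$$

*Proof.* Let $e_f=(y-\eta)^2-(y-f)^2$. Then $\mathbb Ee_f=-\|f-\eta\|^2$ and $|e_f|\le2|f-\eta|$. For fixed $f$, Bernstein's inequality gives $\sum_ie_f+B(f)/4\le Cz$, except with probability $e^{-z}$.

Let $Q=\lceil j^{1/3}\rceil$, and call $f$ a *grid function* if it is nonincreasing in $T_s$ with values in $\{0,1/Q,\dots,1\}$. At most $(j+1)^Q$ grid functions are constant on each of the $j$ equal subintervals of $[0,1]$. Every grid function agrees with one of these outside $Q$ subintervals. Except with probability $e^{-z}$, any $Q$ subintervals contain $O(Q\log j+z)$ examples. So, except with probability $2e^{-z}$, all grid functions satisfy

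$$\sum_ie_f+B(f)/4\le C(Q\log j+z).\tag{18}$$

Choose a grid function $f^\circ\in\mathcal M$ with $\|f^\circ-\eta\|^2\lesssim\rho(s)+Q^{-2}$. Except with probability $e^{-z}$, Bernstein's inequality gives $-\sum_ie_{f^\circ}\lesssim j\rho(s)+Q+z$.

By (7) and right-continuity in $c$, each set $\{\hat f>c\}$ maximizes $\sum(y_i-c)$ among the upper level sets of $\mathcal M$. Apply this at the midpoints $c_l=(l-\frac12)/Q$. It shows that $\tilde f=Q^{-1}\sum_{l\le Q}\mathbf 1[\hat f>c_l]$ is a least squares fit among the grid functions in $\mathcal M$. Thus $\sum_ie_{\tilde f}\ge\sum_ie_{f^\circ}$. The result follows from (18) and $|\hat f-\tilde f|\le1/Q$. □

*Proof of Theorem 2.* We first reduce to finitely many scorers. Replace the feature distribution by the empirical distribution of $n^4$ independent draws, keeping $\eta$. After averaging over these draws, the law of the training sample and one test example changes by $O(n^{-2})$ in total variation. We may thus assume that the support has at most $n^4$ points. Linear scorers induce $n^{O(d)}$ weak orders on it (Cover, 1967). Let $\mathcal W$ contain one representative of each.

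On $k$ examples, define

$$Z_w=\sum_i(y_i-\eta(x_i))^2-\operatorname{iso}(y(w))=\max_f\sum_ie_f,$$

where $f$ ranges over nonincreasing functions of $T_w$. Let $Z_w^{(i)}$ be its value when example $i$ is resampled, and put $V_+=\sum_i\mathbb E[(Z_w-Z_w^{(i)})_+^2\mid\text{sample}]$. Using the original maximizer $\hat f$ in $Z_w^{(i)}$ gives $V_+\le8B(\hat f)$. By Lemma 3, there is a constant $a>0$ with

$$\log\mathbb Ee^{aV_+}\lesssim k\rho(w)+\kappa,\qquad\kappa=k^{1/3}\log n.$$

The exponential Efron–Stein inequality (Boucheron et al., 2003, Theorem 2) states that, for $0<\lambda<\sqrt a$,

$$\log\mathbb Ee^{\lambda(Z_w-\mathbb EZ_w)}\le\frac{\lambda^2}{a-\lambda^2}\log\mathbb Ee^{aV_+}.$$

Let $\bar Z_w$ be the average of $Z_w$ over all $k$-subsets of the sample. It is an average of means over $b=\lfloor n/k\rfloor$ disjoint subsets (Hoeffding, 1963). By Jensen's inequality and a sum over $\mathcal W$, for $\lambda\le\sqrt{a/2}$,

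$$\mathbb E\max_{w\in\mathcal W}\Big[\bar Z_w-\mathbb EZ_w-C\lambda\big(k\rho(w)+\kappa\big)\Big]\le\frac{\log|\mathcal W|}{\lambda b}.$$

The choice of $\hat w$ gives $\bar Z_{\hat w}\ge\bar Z_{w_*}-1/n$. Also $\mathbb EZ_{w_*}-\mathbb EZ_w=L(w)-L(\eta)$. Writing $\hat r=k\rho(\hat w)$, Proposition 2 yields

$$\mathbb E\psi(\hat r)\lesssim\lambda(\mathbb E\hat r+\kappa)+\frac{kd\log n}{\lambda n}.$$

Since $z\le2\psi(z)+k^{1/3}$, the term $\lambda\mathbb E\hat r$ can be absorbed when $\lambda$ is below a small constant. Optimizing over such $\lambda$ gives $\mathbb E\psi(\hat r)\lesssim k^{2/3}\varepsilon^{1/2}+k\varepsilon$. Using $z\le\psi(z)+\sqrt{k^{1/3}\psi(z)}$ and Jensen's inequality, we obtain

$$\mathbb E\rho(\hat w)\lesssim\varepsilon^{1/4}k^{-1/2}+\varepsilon^{1/2}k^{-1/3}+\varepsilon.$$

The middle term is a weighted geometric mean of the other two, and can be dropped. Finally, Lemma 3 with $j=n$ and a union bound over $\mathcal W$ give $\mathbb E\|\hat\eta-\eta\|^2\lesssim\mathbb E\rho(\hat w)+n^{-2/3}\log n+\varepsilon$. □

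**Corollary 1.** *Fix $d\ge2$ and $A\ge3$. Uniformly over $2\le k\le n$, and up to powers of $\log n$,*

$$\inf_h\ \sup_{\mathcal P_d}\ \mathbb E\|\hat\eta-\eta\|^2\ \asymp\ n^{-1/4}k^{-1/2}+n^{-2/3},$$

*where $h$ ranges over ranking losses of length $k$ and spread at most $n^A$.*

*Proof.* Theorem 2 gives the upper bound. Theorem 1 gives the lower bound for $k\le n^{5/6}$. For larger $k$ the second term dominates. It is the classical lower bound for monotone regression, given by Assouad's lemma on $n^{1/3}$ equally likely points with perturbations of order $n^{-1/3}$. □

### 4.4. Comparison to existing results

The closest work is that of Narasimhan and Agarwal (2013), who bound the error after isotonic calibration by the square root of the AUC regret. Up to constants, theirs is the case $k=2$ of Proposition 2. Combined with uniform convergence of the AUC (Clémençon et al., 2008), it gives the rate $(d/n)^{1/4}$. Proposition 1 shows that this exponent is exact. Theorem 1 shows that no fixed ranking loss improves it, while Theorem 2 shows that growing lists gain a factor $\sqrt k$.

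At $k=n$, our proposal is essentially joint least squares over the weights and the link. Balabdaoui et al. (2019) prove that this has squared error $O_p(n^{-2/3})$ under conditions on the design. Corollary 1 identifies the shortest lists that retain this rate.

The empirical AUC maximizer is also the maximum rank correlation estimator of Han (1987). It estimates the weights at rate $n^{-1/2}$ for a fixed, sufficiently regular distribution (Sherman, 1993). Our lower bounds are minimax statements, in which the distribution may depend on $n$. They show that such regularity cannot simply be dropped.

Duchi et al. (2013) use U-statistics of growing order in ranking for a different purpose, namely to aggregate partial preferences into consistent surrogates. The Isotron and its successors (Kalai & Sastry, 2009; Kakade et al., 2011; Hu et al., 2024) learn Lipschitz single-index models efficiently. They feed an isotonic fit of the whole sample back into the weights, and so are not subject to Theorem 1.

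## 5. Conclusion and future work

We asked how many examples a ranking loss must compare for isotonic regression to recover accurate probabilities from its minimizer. In the worst case, pairs give squared error $n^{-1/4}$, lists of length $k$ improve this by $\sqrt k$, and the minimax rate is reached at $k\approx n^{5/6}$. The isotonic residual is an optimal loss at every length, up to logarithms.

Our results concern exact minimization of losses that depend on the scores only through their order. They do not cover the convex surrogates used by Menon et al. (2012), and we give no algorithm for minimizing $h_k$ in time polynomial in $d$. We also leave open the optimal dependence on $d$, and whether losses with superpolynomial spread can do better.

## References

Balabdaoui, F., Durot, C., and Jankowski, H. Least squares estimation in the monotone single index model. *Bernoulli*, 25, 2019.

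Barlow, R. E., Bartholomew, D. J., Bremner, J. M., and Brunk, H. D. *Statistical Inference under Order Restrictions*. Wiley, 1972.

Boucheron, S., Lugosi, G., and Massart, P. Concentration inequalities using the entropy method. *Annals of Probability*, 31, 2003.

Clémençon, S., Lugosi, G., and Vayatis, N. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36, 2008.

Cover, T. M. The number of linearly inducible orderings of points in d-space. *SIAM Journal on Applied Mathematics*, 15, 1967.

Duchi, J. C., Mackey, L., and Jordan, M. I. The asymptotics of ranking algorithms. *Annals of Statistics*, 41, 2013.

Han, A. K. Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. *Journal of Econometrics*, 35, 1987.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

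Hu, L., Tian, K., and Yang, C. Omnipredicting single-index models with multi-index models. arXiv:2411.13083, 2024.

Kakade, S., Kalai, A. T., Kanade, V., and Shamir, O. Efficient learning of generalized linear and single index models with isotonic regression. *NIPS*, 2011.

Kalai, A. T. and Sastry, R. The Isotron algorithm: high-dimensional isotonic regression. *COLT*, 2009.

Menon, A. K., Jiang, X., Vembu, S., Elkan, C., and Ohno-Machado, L. Predicting accurate probabilities with a ranking loss. *ICML*, 2012.

Mossel, E., Oleszkiewicz, K., and Sen, A. On reverse hypercontractivity. *Geometric and Functional Analysis*, 23, 2013.

Narasimhan, H. and Agarwal, S. On the relationship between binary classification, bipartite ranking, and binary class probability estimation. *NIPS*, 2013.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Schervish, M. J. A general method for comparing probability assessors. *Annals of Statistics*, 17, 1989.

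Sherman, R. P. The limiting distribution of the maximum rank correlation estimator. *Econometrica*, 61, 1993.
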